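# Thermodynamic Cost of Information Gain at Finite Coupling Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed limits for measurement allow the entropy production to vanish when the driving is slow. We show that slow driving is not enough if both the memory and its coupling to the measured system are finite. We study $n$-state Markov jump memories without back action, in which the measured system changes each logarithmic rate and each dimensionless heat by at most $u$. The driving is otherwise arbitrary. We determine exactly which measurements can be made with vanishing entropy production: for two outcomes, every additional state doubles the usable coupling. We then fix $n$, the distribution of the measured system, and an amount of information strictly between the capacities of $m-1$ and $m$ states, where $2\le m<n$. As $u\to0$, the least entropy production for gaining it is $\exp[\Theta(u^{-1/(n-m)})]$, even with unlimited time.

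## I. Introduction

The second law requires a thermodynamic cost $\Sigma^Y\ge I$ from a memory $Y$ that gains mutual information $I$ about a system $X$ [1,2]. Nagase and Sagawa [3], building on optimal transport [4], found the achievable finite-time correction

$$\Sigma^Y\ge I+\frac{\mathcal W_{p^X}(I)^2}{\tau\langle m\rangle_\tau}.\tag{1}$$

Here $\tau$ is the duration, $\langle m\rangle_\tau$ is the mean mobility, and $\mathcal W_{p^X}(I)\le1$ is the least Wasserstein distance that yields $I$. Related optimizations have since been carried out for feedback, Langevin systems and other final constraints [5–8].

The correction in (1) vanishes as $\tau\langle m\rangle_\tau\to\infty$, and a memory as large as $X$ suffices to attain it. More generally, unconstrained master equations can implement any stochastic map reversibly with few hidden states [9]. However, the quantum-dot protocol of Ref. [3] becomes optimal only when the interaction energy $U$ diverges. This raises the question of how far (1) can be improved when $u=\beta U$ is finite.

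In this paper we answer this question for unlimited operation time. We first characterize all measurements that an $n$-state memory with coupling $u$ can perform reversibly. We then show that, if $I$ is more than $m-1$ states can hold and $m<n$, then

$$\Sigma^Y\ge I+\exp\!\big(c\,u^{-1/(n-m)}\big)\tag{2}$$

for small $u$. The constant $c>0$ depends on $n$, $I$ and the distribution of $X$, but not on the duration, mobility or activity. When $I$ is below the capacity of $m$ states, an explicit protocol shows that the power $1/(n-m)$ is optimal.

The closest earlier results concern inference with finite memory [10]. For time-independent automata, the attainable log odds grow linearly with the number of states [11]. Linear laws have also been found for recorders with bounded rates [12] and for state preparation [13]. Time-dependent automata reach zero error with one spare state [14,15]. In the *coin problem*, $n$ states and $N$ samples can detect a bias of order $(\ln N)^{2-n}$ and no smaller [16–18].

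We adapt the amplification and random-restriction arguments of Refs. [16,17]. Their bounds count samples, however, whereas a thermal memory can make arbitrarily many informative jumps at arbitrarily small entropy production. Our main new tool is a regularized likelihood whose total variation is controlled by the entropy production alone.

Section II describes the setup, and Section III states the theorems. Section IV treats the measurement of a bit, and Section V discusses what remains open. The proofs are in the Appendices.

## II. Setup

### A. Stochastic thermodynamics

The system $X$ has $n_X\ge2$ states with probabilities $p^X(x)>0$ and does not change during the measurement. The memory has $n\ge2$ states and starts in $y=1$.

A *protocol* consists of a duration $\tau$ and bounded, piecewise continuous rates $R_t(b,a|x)$ for the jumps $a\to b$. At each time, a pair of states is either closed (both rates vanish for all $x$) or open (both are positive for all $x$). On open pairs the absorbed heat is given by

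$$\beta Q_t(b,a|x)=-\ln\frac{R_t(b,a|x)}{R_t(a,b|x)},$$

and we assume it is bounded. These bounds may depend on the protocol.

Let $A_{ba}(x)=R_t(b,a|x)p_t(a|x)$ be the frequency of jumps $a\to b$. The total entropy production is

$$\Sigma=\sum_xp^X(x)\int_0^\tau\!dt\sum_{a<b}\big[A_{ba}(x)-A_{ab}(x)\big]\ln\frac{A_{ba}(x)}{A_{ab}(x)}.\tag{3}$$

It equals the change in the joint Shannon entropy minus $\beta$ times the mean absorbed heat. The cost in (1) is $\Sigma^Y=I_\tau+\Sigma$, where $I_\tau$ is the final mutual information.

### B. Coupling strength and contrast

We require that, for every open pair and all $x,x'$,

$$R_t(b,a|x)\le e^uR_t(b,a|x'),\qquad \beta\,|Q_t(b,a|x)-Q_t(b,a|x')|\le u,\tag{4}$$

where $u>0$ is the *coupling strength*. The quantum dots of Ref. [3] satisfy (4) with $u=\beta U$. So do Arrhenius rates, if changing $x$ shifts all wells and barriers by amounts lying in an interval of length $U$. Subject to (4), the controller may open any pairs, switch the coupling, and apply nonconservative forces.

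A *record* is a conditional distribution of $Y$ given $X$. We write it as a tuple $p=(p_1,\dots,p_n)$ of vectors $p_y=(p(y|x))_x$, whose sum is the all-ones vector $\mathbf 1$. State $y$ is *empty* if $p_y=0$ and *occupied* otherwise. We use the norms $|v|=\sum_x|v(x)|$ and $\|p\|=\sum_y|p_y|$.

The *contrast* $d(v,w)$ of two nonnegative vectors is the least $D\ge0$ such that

$$v(x)w(x')\le e^Dv(x')w(x)\quad\text{for all }x,x',\tag{5}$$

and it is infinite if there is no such $D$. In particular $d(v,0)=0$.

On positive vectors, $d$ is Hilbert's projective metric. That is, $d(v,w)\le D$ means $\lambda w\le v\le e^D\lambda w$ for some $\lambda>0$, and the triangle inequality holds. Since (5) is linear in $v$, the set $\{v:d(v,w)\le D\}$ is closed under addition. Hence

$$d(v+w,w)\le d(v,w).\tag{6}$$

## III. Fundamental bounds on the energy cost

### A. Main theorems

We call a record $q$ *reversible* if there is a sequence of protocols obeying (4) with $p_\tau\to q$ and $\Sigma\to0$. A *merger* replaces two vectors of a tuple by their sum.

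**Theorem 1.** *For any $n$, $n_X$ and $u$, a record is reversible if and only if it can be reduced to a single vector by $n-1$ mergers, the $i$th of which joins two vectors of contrast at most $2^{i-1}u$.*

Thus a record with two occupied states is reversible exactly when their contrast is at most $2^{n-2}u$. Approaching any record that fails the criterion requires entropy production bounded away from zero, however slowly the memory is driven.

To quantify the cost, let $\Sigma_{\min}(I)$ be the infimum of $\Sigma$ over protocols of any duration that obey (4) and have $I_\tau\ge I$. Let $H_m$ be the largest entropy of a function of $X$ with at most $m$ values. Mutual information is convex in the record, so $H_m$ is the most information that $m$ states can hold.

Let $\mathcal C_m$ be the convex hull of the records with fewer than $m$ occupied states. We denote the distance from this set by

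$$\Delta_m(p)=\min_{q\in\mathcal C_m}\max_x\tfrac12\sum_y|p(y|x)-q(y|x)|.$$

**Theorem 2.** *Fix $p^X$ and $2\le m\le n$.*

*(a) There is a constant $C$ such that, for $0<u\le1/2$, every protocol obeying (4) satisfies*

$$\Delta_m(p_\tau)\le C\,u\left[\ln\frac{2+\Sigma}{u}\right]^{n-m}.\tag{7}$$

*(b) Let $m<n$ and $H_{m-1}<I<H_m$. There are $c_1,c_2>0$, depending only on $p^X$, $n$ and $I$, such that for all sufficiently small $u$*

$$\exp\!\big(c_1u^{-1/(n-m)}\big)\le\Sigma_{\min}(I)\le\exp\!\big(c_2u^{-1/(n-m)}\big).\tag{8}$$

The lower bound in (8) follows from (7). Mutual information is continuous in the record and is at most $H_{m-1}$ on $\mathcal C_m$. By compactness, $I_\tau\ge I>H_{m-1}$ therefore forces $\Delta_m(p_\tau)\ge\delta_0$ for some $\delta_0>0$ independent of $u$. For $m<n$, inequality (7) gives

$$2+\Sigma\ge u\exp\!\big[(\delta_0/Cu)^{1/(n-m)}\big],$$

which also proves (2). For $m=n$, it shows that a fixed $I>H_{n-1}$ cannot be reached at any cost when $u$ is small. This parallels the need for a spare state in Ref. [15].

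### B. The protocols that achieve the bounds

Two states can exchange probability quasistatically as long as their contrast is below $u$. An empty third state can act as a shuttle. It is loaded with a small vector that lies halfway between the two in contrast, and so it connects states of contrast up to $2u$. Iterating doubles the range with each empty state.

This recursion resembles Bennett's reversible pebbling [19], whose optimality was proved by Li and Vitányi [20]. Here the converse must also exclude protocols that treat very small probabilities irreversibly, arbitrarily many times.

Beyond the reversible range, a spare state is used as a filter. It is filled and then drained at a rate that depends on $x$, until only a fraction of about $e^{-\nu}$ remains. This multiplies the selectivity by $\nu$ and the number of operations by $e^{O(\nu)}$. Nesting $n-m$ filters requires $\nu^{n-m}u$ to be of order one, which gives the upper bound in (8). Both constructions are given in Appendix C.

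### C. Memory size for reversible measurement

**Corollary.** *Fix $p^X$ and $0<I<S(p^X)$, where $S$ is the Shannon entropy. As $u\to0$, the least $n$ for which $\Sigma_{\min}(I)=0$ is $\log_2(1/u)+O(1)$.*

*Proof.* If $\Sigma_{\min}(I)=0$, compactness gives a reversible record $q$ with information at least $I$. Following an occupied state through the mergers and using (6), we find $d(q_y,\mathbf 1)\le\sum_i2^{i-1}u<2^{n-1}u$. This bounds every log likelihood ratio, so $I\le2^{n-1}u$.

Conversely, fix a record with $n_X$ positive vectors and information greater than $I$. The contrasts between its partial sums are bounded by a constant $D$. Merging the $n-n_X$ empty states first shows that the record is reversible once $2^{n-n_X}u\ge D$. ∎

## IV. Example: Measuring a bit with hidden states

Consider a fair bit that is to be recorded in the states $y=1,2$, with the same error probability $\varepsilon\le1/2$ for both of its values. The other $n-2$ states are empty at the beginning and at the end.

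The contrast of this record is $2\ln[(1-\varepsilon)/\varepsilon]$. By Theorem 1, it is reversible if and only if

$$\varepsilon\ge\frac1{1+\exp(2^{n-3}u)}.\tag{9}$$

For $u=1$, the thresholds are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| least $\varepsilon$ | 0.38 | 0.27 | 0.12 | 0.018 | $3.4\times10^{-4}$ | $1.1\times10^{-7}$ |

The protocols that approach (9) open one pair at a time. They use the Fermi rates of a quantum dot whose level and interaction are tunable.

The optimal record for the double quantum dot in Ref. [3] has an outcome that excludes one value of $x$. Its contrast is infinite, so no finite number of hidden states makes it reversible at finite $U$.

For fixed $0<I<\ln2$ and small $u$, Theorem 2 applies with $m=2$. Two states cannot gain $I$ at all, three states cost $e^{\Theta(1/u)}$, and four states cost $e^{\Theta(1/\sqrt u)}$.

## V. Discussion

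We have shown that finite coupling adds a cost of measurement that slow driving cannot remove. Theorem 1 locates exactly where this cost appears, and Theorem 2 determines its growth at weak coupling. Inequality (1) remains valid under (4), but it is then far from achievable for a small, weakly coupled memory. States beyond those needed to hold the outcome do not affect (1), yet they control the exponent in (8).

We have not matched the constants $c_1$ and $c_2$, and our estimates are not uniform in $n$. The crossover from (8) to zero cost near $n=\log_2(1/u)$ therefore remains open. Our constructions also switch the coupling and may connect any two states. The lower bounds hold for devices without these abilities, but need not be tight for them.

## Appendix A: Derivation of the necessary condition in Theorem 1

### 1. A regularized contrast

Fix $0<\gamma\le1/2$ and define

$$Tv=(1-\gamma)v+\frac{\gamma|v|}{n_X}\mathbf 1,\qquad\rho(v,w)=d(Tv,Tw),\qquad g_x(v)=\ln\frac{(Tv)(x)}{|v|}.$$

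The map $T$ is linear and order preserving. Hence $\rho\le d$ on positive vectors, and $\rho$ satisfies (6). It satisfies the triangle inequality whenever the intermediate vector is nonzero.

Put $G=2n_X/\gamma$. For nonzero $v,w$ we have

$$|g_x(v)|\le G,\qquad|g_x(v)-g_x(w)|\le\rho(v,w)\le\frac{G\,|v-w|}{\max(|v|,|w|)}.\tag{A1}$$

The first bound holds because $\gamma/n_X\le(Tv)(x)/|v|\le1$. Next, $\rho(v,w)$ is the maximum over $x$ of $g_x(v)-g_x(w)$ minus its minimum. By normalization the maximum is nonnegative and the minimum is nonpositive, which gives the second bound. The third follows because the logarithm is $(n_X/\gamma)$-Lipschitz on $[\gamma/n_X,1]$ and

$$\left|\frac v{|v|}-\frac w{|w|}\right|\le\frac{2|v-w|}{\max(|v|,|w|)}.$$

### 2. A likelihood that is invariant under reversible exchanges

Define

$$D_k=(2+\gamma)^{n-k}(1+\gamma)u,\qquad L_k=\sum_{i=2}^kD_i,\qquad B=G+L_n.$$

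Let $p$ be any $k$-tuple of nonnegative vectors, not necessarily normalized. We call a pair $a\ne b$ *close* if $\rho(p_a,p_b)\le D_k$. We write $p/ab$ for the tuple in which $p_a$ and $p_b$ are merged. In $p/ab$, both indices $a$ and $b$ refer to the merged vector.

**Lemma A1.** *Let $g$ be zero or one of the $g_x$. For $k=1,\dots,n$ there are functions $c_k(p;y)$, defined for $k$-tuples with $p_y\ne0$ and invariant under relabeling, with the following properties.*

*(i) $|c_k(p;y)-g(p_y)|\le L_k$.*

*(ii) If $a,b$ is a close pair, then $c_k(p;y)=c_{k-1}(p/ab;y)$.*

*(iii) $\min(|p_y|,|p'_y|)\,|c_k(p;y)-c_k(p';y)|\le\Lambda_k\|p-p'\|$ for a constant $\Lambda_k$.*

*(iv) If $g=0$, then $c_k\ge0$, and for $k\ge2$ it vanishes only on tuples that have a close pair.*

*For $\gamma=u$ and fixed $n,n_X$, one has $\Lambda_n=O(u^{1-2n})$.*

*Proof.* Put $F_k(p;y)=|p_y|c_k(p;y)$, with $F_k=0$ when $p_y=0$. Property (i) gives $|c_k|\le B$. Therefore (iii) and the Lipschitz continuity of $F_k$ imply each other, with constants that differ by at most $B$.

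We take $c_1=g$ and $\Lambda_1=G$, using (A1). Let $k\ge2$, and suppose the functions with smaller index have been constructed. Let $\mathcal Z$ be the set of $k$-tuples that have a close pair. It is closed by (5).

*Consistency on $\mathcal Z$.* Let $p$ and $p'$ have close pairs $\{a,b\}$ and $\{a',b'\}$, respectively. Put $\epsilon=\|p-p'\|$ and $\Omega=1+G/(\gamma u)$, and suppose that $\mu=\min(|p_y|,|p'_y|)>0$. We claim that

$$\mu\,|c_{k-1}(p/ab;y)-c_{k-1}(p'/a'b';y)|\le\Lambda'\epsilon,\qquad\Lambda'=(1+2\Omega)\Lambda_{k-1}+2B\Omega.\tag{A2}$$

First suppose that the pairs share exactly one index $b=b'$ and that $\max(|p_b|,|p'_b|)\le\Omega\epsilon$. If $y=b$, the left side of (A2) is at most $2B\Omega\epsilon$. If $y\ne b$, label both merged tuples by the indices other than $b$. They differ by at most $(1+2\Omega)\epsilon$, and their $y$ entries have norm at least $\mu$. Then (iii) gives (A2).

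In all other cases, let $p''$ agree with $p$ at $a,b$ and with $p'$ elsewhere. Then $\|p-p''\|+\|p''-p'\|=\epsilon$ and $|p''_y|\ge\mu$. Merging the same pair in two tuples does not increase their distance. By (iii), it therefore suffices to show that

$$c_{k-1}(p''/ab;y)=c_{k-1}(p''/a'b';y).\tag{A3}$$

This is trivial if the pairs coincide. If they are disjoint, both are close in $p''$. By (ii), both sides then equal $c_{k-2}$ of the tuple with both pairs merged.

It remains to treat $b=b'$ and $a\ne a'$ with $\max(|p_b|,|p'_b|)>\Omega\epsilon$. Here $p_b$ and $p'_b$ are both nonzero, and (A1) gives $\rho(p_b,p'_b)\le\gamma u\le\gamma D_k$. Thus

$$\rho(p''_a,p''_b)\le D_k,\qquad\rho(p''_b,p''_{a'})\le(1+\gamma)D_k.$$

By (6) and the triangle inequality through $p''_b$, both $\rho(p''_a+p''_b,\,p''_{a'})$ and $\rho(p''_a,\,p''_b+p''_{a'})$ are at most $(2+\gamma)D_k=D_{k-1}$. By (ii), both sides of (A3) equal $c_{k-2}$ of the tuple with all three vectors merged. This proves (A2).

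Taking $p=p'$ in (A2) shows that (ii) defines $c_k$ unambiguously on $\mathcal Z$. On this set $F_k$ is $(\Lambda'+B)$-Lipschitz. Property (i) also holds there, since by (6) and (A1) the merger changes $g(p_y)$ by at most $D_k$.

*Extension.* We use McShane's formula [21],

$$\tilde F(p;y)=\inf_{p'\in\mathcal Z}\big[F_k(p';y)+(\Lambda'+B)\|p-p'\|\big].$$

This function agrees with $F_k$ on $\mathcal Z$ and has the same Lipschitz constant. Define $F_k$ everywhere by truncating $\tilde F$ to the interval with endpoints $|p_y|\,[g(p_y)\pm L_k]$, both taken to be zero if $p_y=0$.

The truncation changes nothing on $\mathcal Z$. By (A1), the endpoints are $(G+B)$-Lipschitz, and $G\le\Lambda'$. Hence (i)–(iii) hold with $\Lambda_k=\Lambda'+2B$. If $g=0$, then $\tilde F>0$ outside the closed set $\mathcal Z$, which gives (iv).

Finally, for $\gamma=u$ we have $G,B=O(u^{-1})$ and $\Omega=O(u^{-2})$. The recursion for $\Lambda_k$ gives the stated order. ∎

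### 3. The upper bound on the variation by the entropy production

Let $\mathbb P_x$ be the law of the trajectory $Y_t$ given $X=x$, and let $\mathbb E_x$ be its expectation. Let $V$ be the total variation of $t\mapsto c_n(p_t;Y_t)$ on $[0,\tau]$.

**Lemma A2.** *There is a constant $C_\gamma$ such that every protocol obeying (4) satisfies $\sum_x\mathbb E_xV\le C_\gamma\Sigma$. For $\gamma=u$ and fixed $n,p^X$, one has $C_\gamma=O(u^{-2n-5})$.*

*Proof.* The rates are bounded, so an occupied state stays occupied. By (4), its vector is positive. For almost every $t$, pairs with an empty member carry no jumps, and we ignore them.

Call a pair of occupied states *near* if $\rho(p_a,p_b)<(1+\gamma)u$, and *far* otherwise. Let $\mathcal A_t$ be the sum of $|A_{ba}|+|A_{ab}|$ over the far pairs at time $t$.

For an open far pair, put $w(x)=p_a(x)R_t(b,a|x)/R_t(a,b|x)$. The second condition in (4) gives $\rho(p_a,w)\le u$, and so $\rho(p_b,w)\ge\gamma u$. By (A1),

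$$|w-p_b|\ge\frac{\gamma u}G\max(|w|,|p_b|).$$

The vectors $A_{ba}$ and $A_{ab}$ are obtained from $w$ and $p_b$ by multiplying by $R_t(a,b|x)$. This factor varies with $x$ by at most $e^u$. Consequently

$$|A_{ba}-A_{ab}|\ge\frac\kappa2\big(|A_{ba}|+|A_{ab}|\big),\qquad\kappa=\frac{e^{-u}\gamma u}G.$$

We insert this into (3), using $(s-s')\ln(s/s')\ge2(s-s')^2/(s+s')$ and the Cauchy–Schwarz inequality in $x$. The result is

$$\int_0^\tau\mathcal A_t\,dt\le\frac{2\Sigma}{\kappa^2\min_xp^X(x)}.\tag{A4}$$

By (ii), a jump across a near pair does not change $c_n(p_t;Y_t)$. A jump across a far pair changes it by at most $2B$.

Between jumps, $c_n$ changes through $p_t$, and $\dot p_t$ is a sum of transfers across pairs. A near pair remains close in a neighborhood of $p_t$. By (ii), small transfers across near pairs therefore leave every $c_n(\,\cdot\,;y)$ unchanged. The far transfers have total norm at most $2\mathcal A_t$. Hence (iii) gives

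$$|p_{t,y}|\left|\frac d{dt}c_n(p_t;y)\right|\le2\Lambda_n\mathcal A_t$$

for every occupied $y$ and almost every $t$. Adding both contributions, we obtain

$$\sum_x\mathbb E_xV\le2(n\Lambda_n+B)\int_0^\tau\mathcal A_t\,dt.$$

Inequality (A4) completes the proof, since $\kappa$ is of order $u^3$ when $\gamma=u$. ∎

### 4. The proof of necessity

Take $g=0$. Merging the empty states shows that $c_n(p_0;1)=0$. Lemma A2 then gives

$$\sum_yF_n(p_\tau;y)=\sum_x\mathbb E_x\,c_n(p_\tau;Y_\tau)\le C_\gamma\Sigma.$$

The left side is continuous in $p_\tau$. If $q$ is reversible, it follows that $c_n(q;y)=0$ for every occupied $y$.

Applying (iv) and (ii) repeatedly, we obtain $n-1$ mergers, the $i$th of which has $\rho\le(2+\gamma)^{i-1}(1+\gamma)u$. There are finitely many orders of merging, so one order works along a sequence $\gamma\to0$. Passing to the limit in (5) proves the necessity in Theorem 1. ∎

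## Appendix B: Derivation of inequality (7)

### 1. Programs with few deviations

A *program* of width $k$ and bias $\delta>0$ is a family of Markov chains $Z_0,\dots,Z_N$, indexed by $x$, with the following structure:

- The initial state $Z_0$ is fixed, and $Z_i$ takes values in a set of at most $k$ states that does not depend on $x$.
- Step $i$ has a reference kernel $K_i$, and its kernels satisfy $|K_i^x-K_i|\le\delta K_i$ entrywise.
- Step $i$ has a default map $\phi_i$. We say that the step *deviates* if $Z_i\ne\phi_i(Z_{i-1})$.

We apply $\Delta_m$ to records on any finite set. It is convex. It does not increase under a kernel that is independent of $x$, because such a kernel is a mixture of maps.

The next lemma adapts the width reduction of Refs. [16,17]. Unlike their bounds, it does not involve the length $N$.

**Lemma B1.** *Let $k\ge m\ge2$ and $r\ge1$, and let $M\ge0$ be an integer. For a program of width $k$ and bias $\delta$, put*

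$$\epsilon=\sum_x\Pr[\text{more than }M\text{ steps deviate}\mid x],\qquad\theta=n_X(M+2)(3/4)^r.$$

*Then its final record satisfies $\Delta_m\le16^{k-m}(\delta r^{k-m}+\epsilon+\theta)$.*

*Proof.* Put $h_i(z)=1-\max_{z'}K_i(z'|z)$. Let $\psi_i$ be a random map whose values $\psi_i(z)$ are independent with laws $K_i(\cdot|z)$. We say that it *collapses* if its image has fewer than $k$ points. Given its other values, at most one value of $\psi_i(z)$ avoids a collapse. Hence

$$\Pr[\psi_i\text{ collapses}]\ge h_i(z)\quad\text{for every }z.\tag{B1}$$

*The case $k=m$.* Let $h=\max_zh_i(z)$. By (B1) and convexity, applying $K_i$ multiplies $\Delta_m$ by at most $1-h$.

Away from the most likely target, the entries of $K_i^x(\cdot|z)$ and $K_i(\cdot|z)$ differ by at most $\delta h$ in total. By normalization, their total variation distance is at most $\delta h$. Thus step $i$ takes $\Delta_m$ to at most $(1-h)\Delta_m+\delta h$. Since $\Delta_m=0$ initially, it never exceeds $\delta$.

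*The case $k>m$.* We use induction on $k$. We may assume $\delta r\le1/4$, since otherwise the bound exceeds one. Then $\hat K_i^x=2K_i^x-K_i$ is a kernel, and $|\hat K_i^x-K_i|\le2\delta K_i$.

Independently for each step, toss a fair coin to declare it *frozen* or *live*. A frozen step applies $\psi_i$, and a live step applies $\hat K_i^x$. This reproduces the law of the chain. The collection $\omega$ of coins and maps is independent of $x$. We cut the time axis into blocks after every frozen step that collapses.

Give a live transition $z\to z'$ the weight

$$\xi=\frac1{2\delta}\max_x\left|\frac{\hat K_i^x(z'|z)}{K_i(z'|z)}-1\right|\le1.$$

Write $h=h_i(z)$. Under $K_i$, the targets other than the most likely one contribute at most $h$ to the mean of $\xi$. By normalization, so does the most likely one. Since $\hat K_i^x\le\frac32K_i$, the mean of $\xi$ under $\hat K_i^x$ is at most $3h$.

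Let $s_i$ be the weight accumulated since the last cut, and put $W_i=(4/3)^{s_i}$. Condition on the coins, maps and states before step $i$, with $Z_{i-1}=z$.

- If the step is live, the mean of $W_i$ is at most $(1+h)W_{i-1}$, because $(4/3)^\xi\le1+\xi/3$.
- If it is frozen, the mean is at most $W_{i-1}-h(W_{i-1}-1)$, by (B1).

The expected increase of $W_i$ is therefore at most $h/2$. The step deviates with probability at least $(1-\delta)h\ge3h/4$. Hence $W_i$ minus two thirds of the number of deviations is a supermartingale.

Call a run *bad* if some $s_i$ exceeds $r$ or more than $M$ steps deviate. Stop as soon as either happens, or else at step $N$. The mean of $W$ at this time is at most $1+\frac23(M+1)\le M+2$. By Markov's inequality, the probabilities of a bad run, summed over $x$, are at most $\epsilon+\theta$.

Now modify the chain by using $K_i$ at every live step with $s_{i-1}>r$. The original and modified chains can be coupled to agree on all runs that are not bad.

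Fix $\omega$. Within a block, compare the modified chain with the reference chain that uses $K_i$ at every live step. The likelihood ratio of any path is a product of factors in $[1-2\delta\xi,\,1+2\delta\xi]$, whose weights sum to at most $r+1$. The ratio thus lies between $1-4\delta r$ and $e^{4\delta r}\le1+8\delta r$.

Observed at the cuts, the modified chain is therefore a program of width $k-1$ and bias $8\delta r$. As the default map of a block, take the composition of its frozen maps and the default maps of its live steps. A block can deviate only if one of its live steps does. The parameter $\epsilon$ of the new program consequently has mean at most $\epsilon+\theta$ over $\omega$.

The steps after the last cut can be replaced by their reference chain, with an error of at most $8\delta r$. They then cannot increase $\Delta_m$. By convexity and the induction hypothesis,

$$\Delta_m\le(\epsilon+\theta)+8\delta r+16^{k-m-1}\big(8\delta r^{k-m}+\epsilon+2\theta\big),$$

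which is at most the claimed bound. ∎

### 2. From a protocol to a program

In this subsection $\gamma=u$, and implied constants depend only on $n$ and $p^X$.

*Time steps.* Choose $0=t_0<\dots<t_N=\tau$ so that, for each $x$, the sum of all rates has integral at most $u$ on each interval. Let $\Pi^x(b|a)$ be the transition probability over one interval. Let $P^x(b|a)$ be the sum, over self-avoiding paths from $a$ to $b$, of the time-ordered integral of the product of their rates, with $P^x(a|a)=1$. Then

$$e^{-u}P^x\le\Pi^x\le P^x.$$

The lower bound keeps only the self-avoiding trajectories. For the upper bound, generate the jumps by independent Poisson clocks. Erasing the loops of a trajectory leaves a self-avoiding path whose clocks ring in order, and $P^x$ is the expected number of such sequences of rings. These paths have at most $n-1$ jumps, so (4) gives

$$\Pi^x\le e^{nu}\,\Pi^{x'}.\tag{B2}$$

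*Labels.* Let $\mathbf c(p;y)$ be the vector of the functions $c_n(p;y)$ obtained from $g=g_x$, one for each $x$. For $\zeta\in[0,1)^{n_X}$, define the label

$$Z_i=\big\lfloor\mathbf c(p_{t_i};Y_{t_i})/u+\zeta\big\rfloor$$

componentwise. At each time there are at most $n$ possible labels.

If $\zeta$ is uniformly random, a step changes the label with probability at most the norm of the change in $\mathbf c$, divided by $u$. By Lemma A2, we can therefore fix $\zeta$ so that the expected number of label changes, summed over $x$, is at most $n_XC_\gamma\Sigma/u$. We append a final step $Z_{N+1}=Y_\tau$ of zero duration.

*Kernels.* Put $\tilde{\mathbb P}_x=(1-\gamma)\mathbb P_x+(\gamma/n_X)\sum_{x'}\mathbb P_{x'}$, and define

$$K_i^x(z'|z)=\tilde{\mathbb P}_x[Z_i=z'\mid Z_{i-1}=z].$$

By induction on $i$, the Markov chain with these kernels has the same law of $(Z_{i-1},Z_i)$ as the labels have under $\tilde{\mathbb P}_x$. In particular, its final record is within total variation distance $u$ of $p_\tau$ for every $x$.

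Let the default map keep a label whenever that label is available at the next time, and let it be arbitrary otherwise. Since $\sum_x\tilde{\mathbb P}_x=\sum_x\mathbb P_x$, the expected number of deviations, summed over $x$, is at most $n_X(1+C_\gamma\Sigma/u)$.

*Bias.* By Lemma A1(i), two states with the same label satisfy $\rho\le\ell:=4L_n+2u$. Fix one state $a_0$ with label $z$ at time $t_{i-1}$.

The vector $(\tilde{\mathbb P}_x[Z_{i-1}=z])_x$ is the sum of $Tp_a$ over the states $a$ with this label. Its contrast with $Tp_{a_0}$ is therefore at most $\ell$. Likewise, $(\tilde{\mathbb P}_x[Z_{i-1}=z,\,Z_i=z'])_x$ is a sum of vectors $T\big[(\Pi^x(b|a)p_a(x))_x\big]$. By (B2), its contrast with $Tp_{a_0}$ is at most $\ell+nu$.

It follows that $K_i^x\le e^{2\ell+nu}K_i^{x'}$ for all $x,x'$. Taking one of these kernels as the reference, we obtain a program of width $n$ and bias $O(u)$.

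*Conclusion.* Choose $M=\lceil n_X(1+C_\gamma\Sigma/u)/u\rceil$, so that $\epsilon\le u$ by Markov's inequality. Because $C_\gamma=O(u^{-2n-5})$, some $r=O(\ln[(2+\Sigma)/u])$ makes $\theta\le u$. Lemma B1 now gives (7). ∎

## Appendix C: The protocols

### 1. Reversible protocols

For records $p$ and $q$, let $\sigma(p,q)$ be the limit, as $\epsilon\to0$, of the infimum of $\Sigma$ over protocols that take $p$ to within $\epsilon$ of $q$. This function is lower semicontinuous in $q$.

It also satisfies the triangle inequality. To concatenate two protocols, choose the second one first. Its output and its entropy production are continuous in its initial record, so it suffices to choose the first one accurately enough.

**Lemma C1.** *Let $p$ and $q$ agree outside two states $a,b$, and let $s=p_a+p_b$ be a positive vector. Suppose that at least $f$ other states are empty, and that $d(p_a,p_b)$ and $d(q_a,q_b)$ are less than $2^fu$. Then $\sigma(p,q)=0$.*

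*Proof.* A division of $s$ with finite contrast either has an empty part or has the form

$$p_a(x)=\frac{s(x)}{1+e^{\vartheta(x)}},\qquad p_b=s-p_a.$$

In the second case its contrast is $\max\vartheta-\min\vartheta$. Let $\mathcal U_f$ be the open convex set of $\vartheta$ on which this is less than $2^fu$.

Let $f=0$ and $\vartheta\in\mathcal U_0$. Open only the pair $a,b$, with the Fermi rates

$$R(a,b|x)=\frac1{1+e^{\vartheta(x)}},\qquad R(b,a|x)=1-R(a,b|x).$$

They satisfy (4) and relax the pair to the division $\vartheta$. The entropy production tends to the relative entropy of the initial joint distribution with respect to the final one.

Starting from $\vartheta'$, this cost is $O(|\vartheta-\vartheta'|^2)$. Following a segment in $N$ equal steps therefore costs $O(1/N)$, so any two points of $\mathcal U_0$ are connected at zero cost. A division with an empty part is a limit of constant vectors $\vartheta\to\pm\infty$, and the cost of relaxing from it to these vectors tends to zero. With lower semicontinuity, this proves the case $f=0$.

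Let $f\ge1$, and consider a point of $\mathcal U_f$ with parts $v,w$. The componentwise geometric mean $\sqrt{vw}$ has contrast less than $2^{f-1}u$ with each of $v$ and $w$. This remains true under small perturbations of all three vectors.

Choose one empty state as a shuttle, and let $\eta>0$ be small. By the induction hypothesis, we can move $\eta\sqrt{vw}$ from $a$ to the shuttle and then to $b$ at zero cost. For any sufficiently small vector $z$, we can likewise return $\eta\sqrt{vw}+z$ from $b$ to $a$. The net effect is a transfer of $z$, whose components may have either sign.

Thus every point of $\mathcal U_f$ has a neighborhood whose points can be reached from one another at zero cost. Since $\mathcal U_f$ is connected and contains $\mathcal U_0$, the lemma follows. ∎

To prove sufficiency in Theorem 1, we undo the mergers in reverse order, storing each group of states in its member of smallest index. The starting point is then $p_0$. All contrasts are finite, so every group has a positive or zero vector.

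When the $i$th merger is undone, only $n-i+1$ states are needed to store the groups. At least $i-1$ other states are therefore empty, and Lemma C1 applies with $f=i-1$. Lower semicontinuity covers a contrast equal to $2^{i-1}u$. The triangle inequality gives $\sigma(p_0,q)=0$. ∎

### 2. The upper bound in Theorem 2

The construction follows the amplification used for the coin problem [16]. Put $k=n-m\ge1$, let $\alpha\ge1$ be a constant to be chosen, and set

$$\nu=(\alpha/u)^{1/k}\ge1,\qquad u_i=\nu^iu.$$

Then $u_k=\alpha$. Implied constants below depend only on $n$ and $\alpha$.

We first allow two kinds of one-way step from a state $a$ to a state $b$. One is a complete transfer. The other leaves the memory at $a$ with probability $e^{-\lambda(x)}$, where $\lambda(x)\in\{\nu,(1+u)\nu\}$.

Let $\mathcal S$ be a set of values of $x$. A *drain of level $i$ from $a$ to $b$ favoring $\mathcal S$* is a sequence of such steps that uses $i$ empty states and leaves them empty. Its only effect is to move the memory from $a$ to $b$ with some probability. We require a number $h_i\in[\nu,\nu+1]$, independent of $\mathcal S$, such that

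$$\Pr[\text{remain at }a\mid x]\ \begin{cases}\le e^{-(1+u_i)h_i},&x\in\mathcal S,\\ \ge e^{-h_i},&x\notin\mathcal S.\end{cases}$$

A single step is a drain of level zero. For $i<k$, we define a *filter of level $i+1$* by three operations.

1. Transfer the content of $a$ completely to a further empty state $c$.
2. Apply a drain of level $i$ from $c$ back to $a$, favoring the complement of $\mathcal S$.
3. Transfer the content of $c$ completely to $b$.

The filter moves the memory from $a$ to $b$ with probability at least $\pi_i=e^{-h_i}$ for $x\in\mathcal S$. For $x\notin\mathcal S$, the probability is at most $\pi_ie^{-u_{i+1}}$.

Put $\lambda_i=-\ln(1-\pi_i)$, which lies in $[e^{-\nu-1},1]$. By convexity,

$$-\ln\big(1-\pi_ie^{-u_{i+1}}\big)\le\frac{\lambda_i}{1+u_{i+1}}.$$

Repeating the filter $N_i=\lceil\nu(1+u_{i+1})/\lambda_i\rceil$ times therefore gives a drain of level $i+1$, with $h_{i+1}=N_i\lambda_i/(1+u_{i+1})$. By induction, a filter of level $k$ consists of $e^{O(\nu)}$ steps.

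Choose a function $f$ from the states of $X$ to $\{1,\dots,m\}$ such that $f(X)$ has entropy $H_m$. One *round* applies, for each ordered pair of distinct $a,b\le m$, a filter of level $k$ from $a$ to $b$ favoring $f^{-1}(b)$.

Write $\pi=\pi_{k-1}$, and sample in advance whether each filter of a round would move the memory. The probability that any filter with a target other than $f(x)$ would do so is at most $m^2\pi e^{-\alpha}$. If none would, a correct memory stays correct. An incorrect memory at $a$ is then corrected whenever the filter from $a$ to $f(x)$ acts, an event of probability at least $\pi$.

One round thus takes the error probability $\varepsilon$ to at most $(1-\pi)\varepsilon+m^2\pi e^{-\alpha}$. After $\lceil\alpha/\pi\rceil$ rounds, we have $\varepsilon\le(1+m^2)e^{-\alpha}$. The total number of steps is $N=e^{O(\nu)}$.

Finally, we realize each step by opening only its pair for unit time. The forward rate is $\lambda(x)$, or $\alpha+\ln N$ for a complete transfer. The backward rate is $e^{-\alpha}/N$. These rates satisfy (4).

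Each step differs from its one-way version by at most $2e^{-\alpha}/N$ in total variation. The final error probability is therefore at most $(3+m^2)e^{-\alpha}$. Since $I<H_m$, a sufficiently large $\alpha$, independent of $u$, ensures $I_\tau\ge I$.

In each step, the heat per jump satisfies $\beta|Q|=O(\nu)$, and the net probability transferred is at most one. Hence

$$\Sigma\le\ln n+O(N\nu)=\exp\!\big[O\big(u^{-1/(n-m)}\big)\big].$$

This is the upper bound in (8). ∎
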